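# Adapting Requires Remembering: The Exact Information Rate of Frozen History Codes in Positive POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A belief state compresses the past for one model. We determine how much of that compression survives when the code is frozen and the model then changes slightly. The setting is a finite POMDP with positive transition and observation probabilities, a stationary ergodic history law, and one decision with quadratic reward. Suppose a frozen code has average regret at most $\varepsilon^2$ over a cube of transition kernels, however small. As $\varepsilon\to0$, the least information it can carry is
$$\left(h/\lambda+o(1)\right)\log(1/\varepsilon),$$
where $h$ is the entropy rate of the history and $\lambda$ is the slowest rate at which the Bayes filter forgets on the cube. For a known model the coefficient is at most one, whereas $h/\lambda$ is unbounded even with two hidden states. A losslessly compressed window of raw history attains the rate. Moreover, every code of this accuracy determines the last $\lambda^{-1}\log(1/\varepsilon)$ action–observation pairs up to vanishing entropy per symbol, once equivalent observations are merged. The law holds for any number of hidden states, with no exceptional set of positive models. We also obtain the exact growth exponent of state abstractions valid on a cube, and a lower bound for finite-action planning when an action price shifts with the dynamics.

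## 1 Introduction

Partially observed control promises that the past can be discarded once the belief state has been computed. That promise concerns one model. Anonymous (2026) observe that a code frozen under one model may lack what a nearby model requires. They call the resulting loss *representation debt* and compute its leading term for a given code. The design question behind their analysis remains open: among all codes, how much must be stored to make the debt small, and what must be stored?

Consider a hidden bit that flips with probability $0.01$ per step and is reported correctly with probability $0.55$. The task is to estimate the current bit under squared loss. If the model is known, rounding the posterior mean gives regret at most $\varepsilon^2$ with $\log(1/\varepsilon)+O(1)$ nats. Now freeze the encoder, let the two transition probabilities vary by $10^{-6}$, and tell the decoder their new values. For small $\varepsilon$, the same average regret requires more than $17\log(1/\varepsilon)$ nats (Appendix D.5). This remains true if $10^{-6}$ is replaced by any smaller positive number.

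The extra information is the raw history. Under one model, many different observation strings give almost the same posterior mean, and a code can merge them. A change of model disturbs these coincidences. One might hope that enough of them persist to permit some compression, especially with many hidden states. The filter then forgets different directions at different speeds, and a scalar decision reads only one direction.

Our central claim is that, for positive models and to leading order, *a code that can adapt to the dynamics must retain the whole window that the filter has not yet forgotten*. At accuracy $\varepsilon$ that window has length $\lambda^{-1}\log(1/\varepsilon)$, and each symbol costs $h$ nats. Theorem 3 gives matching upper and lower bounds, with the lower bound covering all stochastic encoders. Theorem 4 gives the mechanism: finitely many derivatives of the optimal decision with respect to the model confine the window to a short list.

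Section 4 derives the consequences for deployment evidence, code width, state abstraction, shifted history laws, and finite-action planning. All results are asymptotic in the accuracy, with the finite model held fixed.

## 2 Frozen History Codes

There are $S\ge2$ hidden states, a finite action set $\mathcal A$, and a finite observation set $\mathcal O$. Action $a$ moves the state according to a stochastic matrix $P_a$. The new state $s$ emits $o$ with probability $E(o\mid s)$. The sensor $E$ is fixed, and the task parameter is $\theta=(P_a)_{a\in\mathcal A}$.

Put $\Sigma=\mathcal A\times\mathcal O$. A history is a sequence $w=(\ldots,w_{-1},w_0)$ in the compact space $\mathcal W=\Sigma^{-\mathbb N}$. Write $w[n]$ for its last $n$ symbols, $Tw$ for the history with its last symbol deleted, and $wu$ for the history followed by a finite word $u$.

**Assumption 1 (Positive model).** *All entries of $E$ are positive, and no two vectors $E(o\mid\cdot)$ are proportional. The parameter ranges over the open convex set $\Theta\subset\mathbb R^d$, $d=|\mathcal A|S(S-1)$, of tuples of positive stochastic matrices. The history $W$ has a stationary ergodic law $\mu$ with entropy rate $h$.*

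Observations with proportional likelihoods can be merged without changing any belief, so that condition only fixes the alphabet. The law $\mu$ may be generated by a nominal model and a behavior policy, but it need not be. As in the single-decision theory of Anonymous (2026), $\mu$ is held fixed when $\theta$ changes. Corollary 7 lets it move.

For $\sigma=(a,o)$, let $M_\sigma=P_a\operatorname{diag}E(o\mid\cdot)$. For a word $u$, let $M_u$ be the product of these matrices in chronological order. The filter acts on row vectors by
$$F_u(b)=\frac{bM_u}{bM_u\mathbf 1},\qquad b_\theta(w)=\lim_{n\to\infty}F_{w[n]}(b).$$
The limit does not depend on the initial probability vector $b$. Let $A_n(\theta,w)$ be the Jacobian of $F_{w[n]}$ at $b_\theta(T^nw)$, restricted to the tangent space of the simplex. The *forgetting rate* is the almost surely constant limit
$$\lambda(\theta)=-\lim_{n\to\infty}\frac1n\log\|A_n(\theta,W)\|\in(0,\infty].\tag{1}$$
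It is finite whenever every $P_a$ is invertible.

The agent chooses $x\in\mathbb R$ and receives $-\frac12(x-g_\theta(s))^2$, where $s$ has law $b_\theta(W)$. The target $g_\theta\in\mathbb R^S$ is polynomial in $\theta$, and for at least one $\theta$ it is not constant across states. Examples are any fixed nonconstant function of the state, and the probability that a given action produces a given informative observation. The optimal decision is
$$f_\theta(w)=b_\theta(w)g_\theta .$$

A frozen encoder $\phi$ is a Markov kernel from $\mathcal W$ to a standard Borel space, chosen without knowledge of $\theta$. Its output is the code $C$. The decoder sees both $C$ and $\theta$, so its least regret is the representation debt
$$\alpha_\phi(\theta)=\tfrac12\,\mathbb E\operatorname{Var}\big(f_\theta(W)\mid C\big).$$

**Definition 2 (Adaptation rate).** *For a closed axis-parallel cube $Q\subset\Theta$ of positive side, let $\bar\alpha_\phi(Q)$ be the average of $\alpha_\phi$ over $Q$, and set*
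$$R(\varepsilon,Q)=\inf\{I(C;W):\bar\alpha_\phi(Q)\le\varepsilon^2\}.$$

Mutual information is the capacity measure behind variational bottlenecks (Alemi et al., 2017). It is at most the entropy $H(C)$ of a discrete code. Lower bounds on $R$ therefore also bound description length and the logarithm of the number of codewords. Logarithms are natural.

## 3 The Entropy–Forgetting Law

**Theorem 3 (Exact adaptation rate).** *Under Assumption 1, let $\varepsilon\to0$ in either of two regimes.*

*(a) The cube $Q_\varepsilon=Q$ is fixed, and $\lambda=\min_{\theta\in Q}\lambda(\theta)$.*

*(b) The cubes $Q_\varepsilon$ contain a fixed $\theta_0$, their sides satisfy $\delta_\varepsilon\to0$ and $\log(1/\delta_\varepsilon)=o(\log(1/\varepsilon))$, and $\lambda=\lambda(\theta_0)<\infty$.*

*Then*
$$\boxed{R(\varepsilon,Q_\varepsilon)=\Big(\frac h\lambda+o(1)\Big)\log\frac1\varepsilon.}\tag{2}$$
*More precisely:*

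*(i) Every family of encoders with $\bar\alpha_\phi(Q_\varepsilon)\le\varepsilon^2$ satisfies*
$$H\big(W[n_\varepsilon]\mid C\big)=o(n_\varepsilon),\qquad n_\varepsilon=\lfloor\lambda^{-1}\log(1/\varepsilon)\rfloor.\tag{3}$$

*(ii) A variable-length suffix of the history has entropy equal to the right side of (2) and determines $f_\theta(w)$ to within $\varepsilon$, for every history $w$ and every $\theta\in Q_\varepsilon$.*

The minimum in (a) is attained and finite. The coefficient does not depend on the target $g$, so adapting one scalar estimate costs as much, to leading order, as adapting the entire belief. For a known model, rounding $f_\theta$ costs at most $\log(1/\varepsilon)+O(1)$. Whenever $h>\lambda(\theta_0)$, the coefficient therefore jumps as the set of possible models grows from the point $\theta_0$ to any cube containing it.

Some lower bound on the side in (b) is necessary. If $\delta_\varepsilon\le\sqrt\varepsilon$, one can store rounded values of $f_{\theta_0}$ and its gradient, which is the *prospective response* of Anonymous (2026). This gives debt $O(\varepsilon^2)$ with coefficient at most $d+1$. Larger cubes require higher derivatives, and the next theorem identifies what those derivatives contain. Let $\|F\|_r$ denote the sum of the absolute values of the Taylor coefficients of $F$ at $\theta_0$ through order $r$. Write $f(w)$ for the function $\theta\mapsto f_\theta(w)$.

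**Theorem 4 (Finite-order responses nearly determine the window).** *Under Assumption 1, fix $\theta_0$ with $\lambda=\lambda(\theta_0)<\infty$, and fix $\eta\in(0,1)$. There are an integer $r$ and a compact set $G\subset\mathcal W$ with $\mu(G)\ge1-\eta$ such that the following holds for all large $n$. If $Z\subset G$ and*
$$\|f(w)-f(w')\|_r\le e^{-(\lambda+\eta)n}\qquad\text{for all }w,w'\in Z,$$
*then $Z$ has fewer than $e^{\eta n}$ distinct suffixes of length $n$.*

The proof treats belief differences as vectors whose entries are analytic functions of $\theta$. Its main step shows that the filter preserves no stationary family of nonzero proper subspaces of such vectors (Proposition 13). This has two uses. First, some derivative of the scalar decision is sensitive to the distant past at the slowest forgetting rate. Second, any exponentially large set of histories contains members whose belief differences span every direction once a common suffix is removed. These differences cannot all be invisible to the decision. Appendices A–C give the complete argument.

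## 4 The Price of Freezing

Assumption 1 is in force throughout this section.

### 4.1 Evidence, width, and abstraction

Deployment evidence identifies the model only approximately. The code should be accurate enough that its debt does not dominate this statistical error.

**Corollary 5 (Evidence and width).** *Fix $Q$ and put $\lambda=\min_Q\lambda(\theta)$.*

*(i) Let $\theta$ be uniform on $Q$. Let $Y_N$ be evidence with $\mathbb E\|\theta-\mathbb E[\theta\mid Y_N]\|^2=O(1/N)$, where $(\theta,Y_N)$ is independent of the history and of the encoder's randomness. For every sufficiently large constant $K$, the least information in a frozen code that permits Bayes regret at most $K/N$ from $(C,Y_N)$ is*
$$\Big(\frac h{2\lambda}+o(1)\Big)\log N.$$
*An encoder chosen after seeing $Y_N$ needs at most $\frac12\log N+O(1)$ nats.*

*(ii) Suppose that, for every small $\varepsilon$, some code in $[0,1]^k$ achieves average regret at most $\varepsilon^2$ on $Q$, using decoders whose Lipschitz constants in the code are at most $\varepsilon^{-o(1)}$, uniformly in $\theta$. Then $k\ge h/\lambda$.*

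In (i), the evidence affects the required length of the window, but a window is optimal to leading order for every such experiment. In (ii), a single coordinate suffices when the model is known.

State abstraction usually asks for a guarantee at every history. Since Theorem 3 holds for every ergodic law, it also determines this worst-case cost.

**Corollary 6 (Size of an adaptable abstraction).** *Let $\mathcal N(\varepsilon,Q)$ be the least number of cells in a partition of $\mathcal W$ such that every $f_\theta$, $\theta\in Q$, varies by at most $\varepsilon$ on each cell. Then*
$$\lim_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon,Q)}{\log(1/\varepsilon)}=\sup_{\mu\ \mathrm{ergodic}}\frac{h(\mu)}{\min_{\theta\in Q}\lambda_\mu(\theta)}.\tag{4}$$

### 4.2 Shifted histories and finite actions

If the shift precedes the decision, the history itself carries evidence about $\theta$, and the encoder may use it. A subpolynomial duration does not change the law.

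**Corollary 7 (Shifted history law).** *In regime (b), suppose $\mu$ is generated by $\theta_0$ under a fixed behavior policy. Let the dynamics be $\theta$ during the last $L_\varepsilon$ steps, with the policy unchanged, where*
$$L_\varepsilon/\log(1/\varepsilon)\to\infty,\qquad\log L_\varepsilon=o(\log(1/\varepsilon)).$$
*Compute debt under the resulting history law and posterior, and compute $I(C;W)$ under $\mu$. Then (2) still holds.*

The converse also reaches multistep control. After $W\sim\mu$ is encoded, let an episode of fixed length $L\ge1$ start from a state with law $b_\theta(W)$. The rewards are $U(s,a)$, with $|\mathcal A|\ge2$, and a price $c$ is charged if the first action is a designated action $a_1$. The task $(\theta,c)$ is uniform on $Q\times J$, where $J$ is a compact interval of positive length. The first action may depend on $(C,\theta,c)$ and private randomness. Later actions may use the entire history. Let $t_\theta(w)$ be the optimal value of starting with $a_1$, before its price, minus the best value of starting with another action.

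**Theorem 8 (Finite-action planning).** *Suppose $U(\cdot,a_1)-U(\cdot,a)$ is nonconstant for every $a\ne a_1$. For Lebesgue-almost every $\theta_0\in Q$, every family of frozen codes permitting average episode regret at most $\varepsilon^2$ satisfies*
$$I(C;W)\ge\Big(\mu\{t_{\theta_0}\in\operatorname{int}J\}\,\frac h{\lambda(\theta_0)}-o(1)\Big)\log\frac1\varepsilon.\tag{5}$$

For a known task, storing the optimal first action gives zero regret with at most $\log|\mathcal A|$ nats. Whenever the coefficient in (5) is positive, the ratio between the costs of adapting and acting therefore diverges within a single POMDP family.

## 5 Related Work and Discussion

Representation debt, prospective response, and task-only evidence come from Anonymous (2026), who evaluate given codes locally and select from finite libraries. We optimize over all codes. Selection theorems show that robust or general agents must contain models or particular kinds of memory (Richens and Everitt, 2024; Nayebi, 2026; Yamin et al., 2026). Theorem 3 is a necessity statement in the same spirit, with an exact rate and with the raw window as the object that must be retained. Qureshi (2026) studies the related problem of initializing a replacement recurrent model without replaying the history.

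The closest quantitative work concerns a known model. Marzen and Crutchfield (2017) give two upper bounds on the cost of nearly optimal prediction. One uses windows and has the form of an entropy rate divided by a decay exponent. The other uses the dimension of the belief distribution of Blackwell (1957) and can be much smaller; see also Jurgens and Crutchfield (2021). Feng and Meng (2026) find the order of the memory needed for prediction in known positive two-state models. Kutay et al. (2026) prove finite-memory converses for known POMDPs and give an example in which windows are suboptimal. Filter stability is an established route to window guarantees (Kara and Yüksel, 2022; Golowich et al., 2023), and our upper bound follows that idea. Our contribution is the matching converse under arbitrarily small uncertainty in the dynamics.

The Lyapunov description of filter forgetting is developed by Atar and Zeitouni (1997), and the analytic extension in Lemma 9 follows Han and Marcus (2006). Entropy divided by an exponent is the classical dimension formula for separated conformal systems. With several exponents, dimension formulas generally involve more than one of them (Ledrappier and Young, 1985; Li et al., 2026), whereas only the slowest appears in (2). Lemma 15 uses Furstenberg's method of obtaining a stationary process by magnifying a tree (Furstenberg and Weiss, 2003; Furstenberg, 2008).

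Three limits remain. The compactness arguments give no explicit bound on the error term in (2). Zero transition or observation probabilities, and shifts confined to a lower-dimensional family, are not covered. Finally, the converse concerns the first decision made with knowledge of the task, since later actions could communicate the task to the encoder.

## Reproducibility Statement

The paper is theoretical. All proofs follow the references, and Appendix D.5 contains the calculation for the introductory example.

## References

D. Abel, D. Hershkowitz, and M. L. Littman. Near optimal behavior via approximate state abstraction. In *ICML*, 2016.

A. A. Alemi, I. Fischer, J. V. Dillon, and K. Murphy. Deep variational information bottleneck. In *ICLR*, 2017.

Anonymous. Acting is easier than adapting: The geometry and design of adaptation-sufficient representations. Submission to ICLR 2027, 2026.

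R. Atar and O. Zeitouni. Lyapunov exponents for finite state nonlinear filtering. *SIAM Journal on Control and Optimization*, 35:36–55, 1997.

G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the AMS*, 85:219–227, 1957.

D. Blackwell. The entropy of functions of finite-state Markov chains. In *Transactions of the First Prague Conference on Information Theory*, pp. 13–20, 1957.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

Y.-L. Cao, D.-J. Feng, and W. Huang. The thermodynamic formalism for sub-additive potentials. *Discrete and Continuous Dynamical Systems*, 20:639–657, 2008.

P. Feng and C. Meng. Recursive memory for prediction and generation. *arXiv:2611.13760*, 2026.

H. Furstenberg. Ergodic fractal measures and dimension conservation. *Ergodic Theory and Dynamical Systems*, 28:405–422, 2008.

H. Furstenberg and B. Weiss. Markov processes and Ramsey theory for trees. *Combinatorics, Probability and Computing*, 12:547–563, 2003.

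N. Golowich, A. Moitra, and D. Rohatgi. Planning and learning in partially observable systems via filter stability. In *STOC*, 2023.

G. Han and B. Marcus. Analyticity of entropy rate of hidden Markov chains. *IEEE Transactions on Information Theory*, 52:5251–5266, 2006.

A. M. Jurgens and J. P. Crutchfield. Divergent predictive states: The statistical complexity dimension of stationary, ergodic hidden Markov processes. *arXiv:2102.10487*, 2021.

A. D. Kara and S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *JMLR*, 23, 2022.

J. F. C. Kingman. Subadditive ergodic theory. *Annals of Probability*, 1:883–909, 1973.

E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. *arXiv:2611.03414*, 2026.

F. Ledrappier and L.-S. Young. The metric entropy of diffeomorphisms, Part II. *Annals of Mathematics*, 122:540–574, 1985.

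J. Li, W. Pan, and Z. Zhang. Dimension of affine iterated function systems on $\mathbb R^d$. *arXiv:2610.15485*, 2026.

S. E. Marzen and J. P. Crutchfield. Nearly maximally predictive features and their dimensions. *arXiv:1702.08565*, 2017.

A. Nayebi. What capable agents must know: Selection theorems for robust decision-making under uncertainty. *arXiv:2603.02491*, 2026.

K. Qureshi. Information limits of replay-free recurrent state migration. *arXiv:2611.19345*, 2026.

J. Richens and T. Everitt. Robust agents learn causal world models. In *ICLR*, 2024.

D. Ruelle. Ergodic theory of differentiable dynamical systems. *Publications Mathématiques de l'IHÉS*, 50:27–58, 1979.

K. Yamin, N. Deka, M. Swaroop, A. Ting, J. Schneider, and B. Wilder. What must generalist agents remember? *arXiv:2606.18746*, 2026.

## Appendix Guide

| Topic | Appendix |
|---|---|
| Analytic estimates for the filter | A |
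| Rigidity and proof of Theorem 4 | B |
| Proof of Theorem 3 | C |
| Consequences and the two-state example | D |

Throughout, $m=S-1$, and the space of row vectors with sum zero is identified with $\mathbb R^m$. Restricting $g_\theta$ to this space gives a column $\bar g$ of polynomials that is not identically zero. We usually suppress $\theta$. Put $A=A_1$ and $A_0=I$. The chain rule gives
$$A_{n+k}(w)=A_n(T^kw)A_k(w).$$
The sensitivity of the decision to the belief $n$ steps earlier is
$$y_n(w)=A_n(w)\bar g .$$
For vectors and matrices, $\|\cdot\|_r$ is summed over entries, which makes it submultiplicative. The letter $K$ denotes constants independent of histories, $n$, and $\varepsilon$.

## A Analytic Estimates for the Filter

**Lemma 9 (Regularity and separation).**

*(i) On each compact subset of $\Theta$, there are $c_0>0$ and $\kappa\in(0,1)$ such that all entries of $b_\theta(w)$ are at least $c_0$, $\|A_n\|\le K\kappa^n$, and $\|F_u(b)-F_u(b')\|\le K\kappa^{|u|}$ for all probability vectors $b,b'$.*

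*(ii) Every $\theta_0\in\Theta$ is the center of a closed complex polydisc $\Delta$ such that $b_\theta(w)$ and $A(\theta,w)$ extend continuously to $\Delta\times\mathcal W$ and are holomorphic in $\theta$.*

*(iii) If $w_0\ne w_0'$, then $b(w)$ and $b(w')$ are different functions on $\Theta$.*

*Proof.* A positive matrix contracts Hilbert's projective metric by the factor $\tanh(D/4)<1$, where $D$ is the diameter of its image (Birkhoff, 1957). Uniformly on a compact parameter set, each $F_\sigma$ maps the simplex into the set $\Pi$ of probability vectors with entries at least some $c_0\in(0,1/S)$. The Hilbert and Euclidean metrics are equivalent on $\Pi$. This proves (i).

For (ii), choose $k$ so that, at $\theta_0$, every $F_u$ with $|u|=k$ has derivative norm at most $1/4$ on $\Pi$. Let $\Pi_\zeta$ be the complex $\zeta$-neighborhood of $\Pi$ in $\{b\mathbf 1=1\}$. Take $\zeta$ and then $\Delta$ small. For $\theta\in\Delta$, these finitely many rational maps have derivative norm at most $1/2$ on $\Pi_\zeta$. On $\Pi$, they differ from their values at $\theta_0$ by at most $\zeta/2$. They are therefore $\frac12$-contractions of the convex set $\Pi_\zeta$ into itself. Their compositions along $w$ converge uniformly on $\Delta\times\mathcal W$, which extends $b$. After shrinking $\Delta$, the denominators $b(Tw)M_{w_0}\mathbf 1$ do not vanish, which extends $A$.

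For (iii), take $P_a=\mathbf 1\pi_a$ with positive rows $\pi_a$. If $w_0=(a,o)$, then $b(w)(s)$ is proportional to $\pi_a(s)E(o\mid s)$. Different observations after the same action give different beliefs by Assumption 1. Different actions are separated by choosing their rows independently. ∎

**Lemma 10 (Secant identity).** *For histories $q,q'$ and a word $u$ of length $n$,*
$$\big(b(q')-b(q)\big)A_n(qu)=\rho\,\big(b(q'u)-b(qu)\big),\qquad\rho=\frac{b(q')M_u\mathbf 1}{b(q)M_u\mathbf 1}.\tag{6}$$
*On compact parameter sets, $c_0\le\rho\le1/c_0$. For each $r$, $\|\rho\|_r\le K(1+n)^r$.*

*Proof.* Differentiating $F_u$ gives
$$vA_n(qu)=\frac{vM_u-(vM_u\mathbf 1)\,b(qu)}{b(q)M_u\mathbf 1}.$$
Substituting $v=b(q')-b(q)$ proves (6). The bounds on $\rho$ follow from Lemma 9(i).

The numerator and denominator of $\rho$ are sums of products of $n+1$ positive factors. At $\theta_0$, each derivative of a factor through order $r$ is bounded by a constant times that factor. By Leibniz's rule, each derivative of order $j\le r$ of either sum is bounded by $K(1+n)^j$ times that sum. The quotient rule gives the last claim. ∎

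We use Kingman's theorem in the following form (Kingman, 1973). If $\Phi_{n+k}\le\Phi_n\circ T^k+\Phi_k$ and $\Phi_1$ is bounded above, then under an ergodic law $\Phi_n/n$ converges almost surely to $\inf_k\mathbb E\Phi_k/k$.

**Lemma 11 (Locally uniform forgetting).** *For every real $\lambda'<\lambda(\theta_0)$, there is a polydisc $\Delta$ centered at $\theta_0$ such that, almost surely,*
$$\limsup_n\frac1n\log\sup_{\theta\in\Delta}\|A_n(\theta,W)\|\le-\lambda'.$$
*Hence $\lambda(\cdot)$ is lower semicontinuous, and almost surely $\limsup_n n^{-1}\log\|A_n(W)\|_r\le-\lambda(\theta_0)$ for every $r$.*

*Proof.* Choose $k$ with $\mathbb E\log\|A_k(\theta_0,W)\|<-k\lambda'$. By monotone convergence, $\mathbb E\log\sup_\Delta\|A_k\|<-k\lambda'$ for small $\Delta$. Apply Kingman's theorem to $\log\sup_\Delta\|A_n\|$. Cauchy's estimates give the statement about $\|\cdot\|_r$. ∎

Let $\|\cdot\|_Q$ be the $L^2$ norm for the uniform probability measure on $Q$.

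**Lemma 12 (From a cube to derivatives).** *Let $F$ be holomorphic and bounded by $B$ on a polydisc $\Delta$ centered at $\theta_0$. Let $Q\ni\theta_0$ have side $\delta\le1$, at most half the radius of $\Delta$. If $\|F\|_Q\le\varepsilon$ and $\varepsilon\le2^{-r-1}$, then*
$$\|F\|_r\le K\varepsilon\,\delta^{-r}\big(\log(1/\varepsilon)\big)^{d+2r},$$
*where $K$ depends only on $B,d,r$.*

*Proof.* Truncate the Taylor series at degree $N=\lceil\log_2(1/\varepsilon)\rceil$ in each variable. By Cauchy's estimates, the error on $Q$ is at most $K\varepsilon$. The truncation therefore has $\|\cdot\|_Q$ norm at most $K\varepsilon$, and it has the same Taylor coefficients as $F$ through order $r$.

Expand it in the $(N+1)^d$ tensor Legendre polynomials that are orthonormal on $Q$. Each is bounded by $(2N+1)^{d/2}$. By Markov's polynomial inequality, each partial derivative increases this bound by a factor of at most $2N^2/\delta$. The Cauchy–Schwarz inequality completes the proof. ∎

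## B Rigidity of the Filter

### B.1 No intermediate invariant subspaces

Let $\mathcal R$ be the ring of real-analytic functions on $\Theta$. Since $\Theta$ is connected, $\mathcal R$ is an integral domain, and each element is determined by its Taylor series at any point. Let $\mathcal K$ be its fraction field.

A map into $\mathcal R^m$ is called measurable if its value at each $\theta$ is measurable. Its Taylor coefficients are then measurable too. A *measurable family of subspaces* of $\mathcal K^m$ is the span of countably many such maps. Its dimension is measurable, and the first maximal independent tuple of generators is a measurable basis. By Cramer's rule, its annihilator is also a measurable family.

**Proposition 13 (Rigidity).** *Let $\tau$ preserve a probability measure $\nu$ on a space $\Omega$, and let $p:\Omega\to\mathcal W$ be measurable. Suppose a measurable family of row subspaces $V(x)\subset\mathcal K^m$ satisfies*
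$$V(\tau x)\,A(p(x))\subset V(x)\qquad\text{almost surely}.\tag{7}$$
*Then, almost surely, $V(x)=0$ or $V(x)=\mathcal K^m$.*

*Proof.* If $w_0=(a,o)$, then $A(w)=X_aB(\theta,w)$. Here $X_a$ is the restriction of $P_a$ to rows with sum zero, and $B$ is the Jacobian of the Bayes correction for $o$ at $b(Tw)P_a$. That correction is a diffeomorphism of the open simplex, so $A(w)$ is invertible over $\mathcal K$.

It follows that $\dim V\circ\tau\le\dim V$. Invariance of $\nu$ forces equality here and in (7). If the conclusion fails, we may restrict to an invariant set and assume that $\dim V=\ell$, with $0<\ell<m$. Let $\Xi_x\in\bigwedge^\ell\mathcal R^m$ be the wedge product of a measurable basis. Then $\Xi_{\tau x}\bigwedge^\ell A(p(x))$ and $\Xi_x$ are proportional over $\mathcal K$.

*Step 1: reduction to polynomials.* Let $e$ be the uniform row vector. The pairs $(eP_a-e,X_a)$ are affine coordinates on $\Theta$. Their origin is the model in which every transition is uniform. Choose one action and call its matrix $X$. Let $z$ collect all the vectors $eP_a-e$ and, for the other actions, the differences $X_a-X$.

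Expand functions at $(z,X)=(0,0)$. Order the monomials $z^\alpha X^\beta$ lexicographically by $(\alpha,|\beta|)$. This is a well-order on those pairs and is compatible with addition. For a nonzero vector or matrix of series, take all terms with the least pair that occurs, and delete their common factor $z^\alpha$. We call the result the *initial form*. Its entries are homogeneous polynomials in $X$ of a common degree. The initial form of a product is the product of the initial forms whenever the latter is nonzero.

On $z=0$ we have $A(p(x))=XB_x+O(\|X\|^2)$, with $B_x$ a constant invertible matrix. The initial form of $\bigwedge^\ell A(p(x))$ is therefore $\bigwedge^\ell(XB_x)$, which is invertible over $\mathbb R(X)$.

Divide the initial form of $\Xi_x$ by the greatest common divisor of its entries, and call the result $\xi_x$. Let $k(x)$ be its degree. This is measurable because, for polynomials of given degree, the degree of their gcd is a semialgebraic function of the coefficients. Clearing denominators in the proportionality relation and taking initial forms gives
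$$\xi_{\tau x}\,{\textstyle\bigwedge^\ell}(XB_x)=\varphi_x\,\xi_x\tag{8}$$
for a nonzero rational function $\varphi_x$. The entries of $\xi_x$ are coprime, so $\varphi_x$ is a polynomial.

*Step 2: two possible changes of degree.* By Jacobi's identity for complementary minors, $\det(X)(\bigwedge^\ell X)^{-1}$ has polynomial entries. Equation (8) then shows that $\varphi_x$ divides every entry of $\det(X)\,\xi_{\tau x}$. Hence it divides $\det X$. The determinant is irreducible, so there are two cases:
$$\begin{aligned}\varphi_x\text{ is constant:}&\qquad k(\tau x)=k(x)-\ell,\\ \varphi_x\text{ is a constant times }\det X\text{:}&\qquad k(\tau x)=k(x)+m-\ell.\end{aligned}$$

*Step 3: an increase is followed by an increase.* Suppose the second case holds at $x$ and the first at $\tau x$. Put $B'=B_{\tau x}$. Applying (8) twice shows that
$$\xi_{\tau^2x}\,{\textstyle\bigwedge^\ell}(XB'X)=0\qquad\text{on the complex hypersurface }\det X=0.$$
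The condition $\operatorname{rank}(XB'X)=m-1$ is Zariski open on this irreducible hypersurface. It holds when $B'X$ is a projection of rank $m-1$, so it holds on a dense subset.

On that subset, $XB'X$ and $X$ have the same column space. Thus $X=(XB'X)N$ for some matrix $N$, and so $\xi_{\tau^2x}\bigwedge^\ell X=0$. By (8) at $\tau x$, the vector $\xi_{\tau x}$ vanishes on this subset, and hence on the whole hypersurface. All its entries are then divisible by $\det X$, contradicting coprimality.

*Step 4: recurrence.* By Step 3, the set $\Omega_+=\{k\circ\tau>k\}$ is contained in $\tau^{-1}\Omega_+$ up to a null set. The two sets have equal measure, so $\Omega_+$ is invariant. By Step 2, $k\circ\tau<k$ on its complement. The integral of $\arctan(k\circ\tau)-\arctan k$ vanishes on every invariant set. Both $\Omega_+$ and its complement must therefore be null, which is impossible. ∎

For the rest of this appendix, fix $\theta_0$ with $\lambda=\lambda(\theta_0)<\infty$.

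### B.2 The decision sees the slowest forgetting rate

**Lemma 14.** *For almost every $w$, there is an integer $r_0(w)$ such that*
$$\lim_n\frac1n\log\|y_n(w)\|_r=-\lambda\qquad\text{for every }r\ge r_0(w).$$

*Proof.* We use the one-sided multiplicative ergodic theorem (Ruelle, 1979). For a bounded measurable matrix cocycle over a measure-preserving map, it states that at almost every point every vector has a limiting exponential growth rate in $[-\infty,\infty)$. Neither the map nor the matrices need be invertible.

Since $y_{n+1}(w)=A(T^nw)y_n(w)$, the Taylor coefficients through order $r$ evolve by such a cocycle. The displayed limit therefore exists almost surely. It is nondecreasing in $r$ and is at most $-\lambda$ by Lemma 11. It remains to show that the Borel set
$$\mathcal B=\Big\{w:\ \limsup_n\tfrac1n\log\|y_n(w)\|_r<-\lambda\ \text{ for every }r\Big\}$$
is null.

Define a measurable family of column subspaces by
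$$Y(w)=\operatorname{span}_{\mathcal K}\{y_{|u|}(wu):u\text{ a finite word with }wu\in\mathcal B\}.$$
The chain rule gives
$$A_n(w)\,y_{|u|}(wu)=y_{n+|u|}(wu).\tag{9}$$
In particular, $A(w)Y(w)\subset Y(Tw)$, so the annihilators of $Y$ satisfy (7) over $(\mathcal W,\mu,T)$. If $w\in\mathcal B$, the empty word shows that $\bar g\in Y(w)$. Proposition 13 therefore gives $Y(w)=\mathcal K^m$ for almost every $w\in\mathcal B$.

For such a history, form a matrix $\Psi$ from $m$ independent generators, and put $D=\det\Psi\ne0$. By (9), the matrices
$$D\,A_n(w)=\big(A_n(w)\Psi\big)\operatorname{adj}\Psi$$
have upper exponential growth rate strictly below $-\lambda$ in every seminorm $\|\cdot\|_r$. Take $r$ to be the order of vanishing of $D$ at $\theta_0$. Then $\|DA_n(w)\|_r=\|D\|_r\|A_n(w)\|_0$. By (1), this has growth rate $-\lambda$ almost surely. Hence $\mu(\mathcal B)=0$. ∎

### B.3 Many histories span every direction

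For histories $q_0,\ldots,q_m$, let $D(q_0,\ldots,q_m)\in\mathcal R$ be the determinant of the matrix with rows $b(q_j)-b(q_0)$, $1\le j\le m$.

**Lemma 15.** *For every $\eta>0$, there are $r_1$, $n_1$, and $c_1>0$ with the following property. Suppose $n\ge n_1$ and $Z\subset\mathcal W$ has at least $e^{\eta n}$ suffixes of length $n$. Then there are a word $u$ with $|u|\le n$ and histories $q_0,\ldots,q_m$ such that*
$$q_0u,\ldots,q_mu\in Z,\qquad\|D(q_0,\ldots,q_m)\|_{r_1}\ge c_1.$$

*Proof.* Suppose not. Then there are $n_j\ge j$ and sets $Z_j$ with at least $e^{\eta n_j}$ suffixes of length $n_j$, for which all the determinants in question have $\|D\|_j<1/j$. Keep one history for each suffix, so that $Z_j$ is finite.

Let $\Omega$ consist of the pairs $(p,Z)$ with $Z\subset\mathcal W$ closed and $p\in Z$. It is compact when closed sets carry the Hausdorff topology. The map
$$\tau(p,Z)=\big(Tp,\ \{q:qp_0\in Z\}\big)$$
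is continuous, because the length-$n$ suffixes of its output depend only on the length-$(n+1)$ suffixes of its input. Say that $(p,Z)$ *branches* if $Z$ contains histories with different last symbols. This defines a set that is both open and closed.

Let $p$ be uniform on $Z_j$, and let $\nu_j$ be the average of the laws of $\tau^i(p,Z_j)$ over $0\le i<n_j$. Given $p[i]$, the symbol $p_{-i}$ is determined unless $\tau^i(p,Z_j)$ branches. The entropy chain rule therefore gives
$$\eta n_j\le\sum_{i<n_j}H(p_{-i}\mid p[i])\le n_j\,\nu_j(\text{branching})\log|\Sigma|.$$
Any weak limit point $\nu$ of the $\nu_j$ is thus $\tau$-invariant and assigns positive probability to branching.

For fixed $r$, the maximum of $\|D\|_r$ over tuples in $Z$ is continuous on $\Omega$. Its $\nu_j$-integral is at most $1/j$ for $j\ge r$. Thus, $\nu$-almost surely, all these determinants have zero Taylor series and vanish identically. Consequently,
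$$V(p,Z)=\operatorname{span}_{\mathcal K}\{b(q)-b(p):q\in Z\}$$
is almost surely a proper subspace of $\mathcal K^m$.

This family is measurable. For each finite suffix occurring in $Z$, select the lexicographically first history in $Z$ with that suffix, reading backward in time. These measurable selections are dense in $Z$. Their belief differences span $V$, because linear independence is an open condition.

By (6), $V$ satisfies (7). Proposition 13 gives $V=0$ almost surely. Lemma 9(iii) then excludes branching, a contradiction. ∎

### B.4 Proof of Theorem 4

Take $r_1,c_1$ from Lemma 15. Choose $r_0$ so that $r_0(w)\le r_0$ with probability greater than $1-\eta/2$, and put $r=r_0+r_1$. By Egorov's theorem and inner regularity, there is a compact $G$ with $\mu(G)\ge1-\eta$ on which the convergence in Lemma 14 is uniform for both $r_0$ and $r$. Hence
$$\|y_i(w)\|_{r_0}=e^{-\lambda i+o(n)},\qquad\|y_i(w)\|_r=e^{-\lambda i+o(n)},\tag{10}$$
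uniformly over $w\in G$ and $0\le i\le n$. For bounded $i$, the lower bounds follow from those at a larger index, since $\|y_{i+1}\|_{r_0}\le K\|y_i\|_{r_0}$.

We also need a lower bound for products of truncated series. The Łojasiewicz inequality states that if $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $F_1=0$ implies $F_2=0$, then $|F_2|^\beta\le K|F_1|$ for some integer $\beta\ge1$ (Bochnak et al., 1998, Corollary 2.6.7).

Apply this to pairs consisting of a scalar series $D$ and a vector series $y$, truncated at order $r$, with $\|D\|_r=\|y\|_r=1$. If $\|Dy\|_r=0$, their orders of vanishing sum to more than $r_0+r_1$, so $\|D\|_{r_1}\|y\|_{r_0}=0$. Rescaling gives
$$\|Dy\|_r\ge K^{-1}\|D\|_r\|y\|_r\left(\frac{\|D\|_{r_1}\|y\|_{r_0}}{\|D\|_r\|y\|_r}\right)^{\beta}.\tag{11}$$

Now suppose $Z$ satisfies the hypothesis of the theorem and has at least $e^{\eta n}$ suffixes. Lemma 15 supplies $u$ and $q_0,\ldots,q_m$. Put $i=|u|$ and $y=y_i(q_0u)$. Let $\Psi$ have rows $b(q_j)-b(q_0)$, and let $D=\det\Psi$. We have $q_0u\in G$ and $c_1\le\|D\|_{r_1}\le\|D\|_r\le K$. Equations (10) and (11) give
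$$\|Dy\|_r\ge e^{-\lambda i-o(n)}\ge e^{-\lambda n-o(n)}.$$
By (6), the $j$th entry of $\Psi y$ is $\rho_j\,(f(q_ju)-f(q_0u))$. Since $Dy=(\operatorname{adj}\Psi)\Psi y$, Lemma 10 gives
$$\|Dy\|_r\le K(1+n)^re^{-(\lambda+\eta)n}.$$
These bounds are incompatible for large $n$, uniformly in $Z$. ∎

## C Proof of the Entropy–Forgetting Law

### C.1 From accurate decisions to short lists

**Lemma 16.** *Fix $\theta_0,\lambda,\eta,G$ as in Theorem 4, and put*
$$n=\Big\lfloor\frac{1-\eta}{\lambda+\eta}\log\frac1\varepsilon\Big\rfloor.\tag{12}$$
*Let $Q_\varepsilon\ni\theta_0$ be cubes in $\Theta$ with sides $\varepsilon^{o(1)}$; constant sides are allowed. Suppose a Borel set $\mathcal E\subset\mathcal W$ and estimators $\widehat f(\theta,C)$ satisfy*
$$\mathbb E\big[\mathbf 1_{\mathcal E}(W)\,\|f(W)-\widehat f(\cdot,C)\|_{Q_\varepsilon}^2\big]\le\varepsilon^{2-o(1)}.$$
*Then, for small $\varepsilon$, there is a list $\mathcal L(C)$ of at most $e^{\eta n}$ words such that*
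$$\mathbb P\big(W\in\mathcal E\cap G,\ W[n]\notin\mathcal L(C)\big)\to0.$$

*Proof.* Passing to a subcube containing $\theta_0$, at the cost of a constant factor, we may assume that Lemma 12 applies. Define
$$Z(C)=\{w\in G:\|f(w)-\widehat f(\cdot,C)\|_{Q_\varepsilon}\le\varepsilon^{1-\eta/2}\},$$
and let $\mathcal L(C)$ be its set of length-$n$ suffixes. This list is measurable because $G$ is compact and $w\mapsto f(w)$ is continuous. Markov's inequality bounds the failure probability by $\varepsilon^{\eta-o(1)}$.

For $w,w'\in Z(C)$, Lemma 12 gives
$$\|f(w)-f(w')\|_r\le\varepsilon^{1-\eta/2-o(1)}\le e^{-(\lambda+\eta)n}.$$
Theorem 4 now bounds the size of the list. ∎

### C.2 The converse

In regime (a), choose $\theta_0\in Q$ minimizing $\lambda(\cdot)$. It exists by Lemma 11. The minimum is finite because $Q$ contains a tuple of invertible matrices, at which $|\det A|$ is bounded away from zero.

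Apply Lemma 16 with $\mathcal E=\mathcal W$ and $\widehat f(\theta,C)=\mathbb E[f_\theta(W)\mid C]$. The list contains $W[n]$ with probability at least $1-\eta-o(1)$. Conditioning on whether it does gives
$$H(W[n_\varepsilon]\mid C)\le\log2+\eta n+(\eta+o(1))\,n\log|\Sigma|+(n_\varepsilon-n)\log|\Sigma|.$$
Divide by $n_\varepsilon$, let $\varepsilon\to0$, and then let $\eta\to0$. This proves (3). Stationarity gives $H(W[n_\varepsilon])\ge hn_\varepsilon$, so
$$I(C;W)\ge H(W[n_\varepsilon])-H(W[n_\varepsilon]\mid C)\ge\Big(\frac h\lambda-o(1)\Big)\log\frac1\varepsilon.$$

### C.3 The window code

For a word $u$, define
$$\operatorname{osc}(u)=\sup_{\theta\in Q_\varepsilon}\ \sup_{q,q'}|f_\theta(qu)-f_\theta(q'u)|.$$
Lemma 10 gives, for every $w$,
$$\operatorname{osc}(w[n])\le K\sup_{\theta\in Q_\varepsilon}\|A_n(\theta,w)\|.\tag{13}$$
Let $N(w)$ be the least $n$ with $\operatorname{osc}(w[n])\le\varepsilon$, and set $C=W[N(W)]$. This code has the uniform accuracy claimed in (ii). By Lemma 9, $N\le K\log(1/\varepsilon)$ everywhere.

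Fix $0<\lambda'<\lambda$ and put $n'=\lceil\log(1/\varepsilon)/\lambda'\rceil$. Apply Lemma 11 with an exponent strictly between $\lambda'$ and $\lambda$. In regime (a), cover $Q$ by finitely many of the resulting polydiscs. In regime (b), one polydisc eventually contains $Q_\varepsilon$. In both cases, (13) gives $\mathbb P(N>n')\to0$.

The word $W[n']$ determines whether $N\le n'$, and it determines $C$ when this occurs. Hence
$$H(C)\le H(W[n'])+\mathbb P(N>n')\,O(\log(1/\varepsilon))=\Big(\frac h{\lambda'}+o(1)\Big)\log\frac1\varepsilon.$$
Letting $\lambda'\uparrow\lambda$ completes the proof of Theorem 3. ∎

## D Consequences

### D.1 Proof of Corollary 5

For (i), revealing $\theta$ cannot increase Bayes regret. A code with regret at most $K/N$ therefore has $\bar\alpha_\phi(Q)\le K/N$, and Theorem 3 gives the lower bound.

By Lemma 9, $f_\theta(w)$ is Lipschitz in $\theta\in Q$, uniformly in $w$. Decode the window with $\varepsilon=N^{-1/2}$ at $\widehat\theta=\mathbb E[\theta\mid Y_N]\in Q$. Its regret is $O(1/N)$. An encoder that sees $Y_N$ can instead round $f_{\widehat\theta}(W)$ to one of $O(\sqrt N)$ values.

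For (ii), round the code to a grid of mesh $\varepsilon^{1+o(1)}$, fine enough to change each decision by at most $\varepsilon$. The rounded code has average debt $O(\varepsilon^2)$ and entropy at most $(k+o(1))\log(1/\varepsilon)$. Apply Theorem 3. ∎

### D.2 Proof of Corollary 6

Let $s_*$ be the right side of (4). Taking closures and then removing overlaps makes the cells of any admissible partition Borel. The cell label has debt at most $\varepsilon^2$ under every history law. Theorem 3 therefore gives the lower bound $s_*$.

For the upper bound, put $\Phi_n(w)=\log\sup_Q\|A_n(\theta,w)\|$. This sequence is continuous and subadditive. For $s>0$, the subadditive variational principle (Cao et al., 2008) states that
$$\lim_n\frac1n\log\sum_{|u|=n}\ \sup_{w[n]=u}e^{s\Phi_n(w)}=\sup_\mu\Big\{h(\mu)+s\lim_n\frac1n\int\Phi_n\,d\mu\Big\},$$
where the supremum is over invariant laws. By ergodic decomposition, ergodic laws suffice.

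For an ergodic law, Lemma 11 and compactness bound the last limit by $-\min_Q\lambda_\mu$. Lemma 9 gives $\min_Q\lambda_\mu\ge\log(1/\kappa)$. If $s>s_*$, the right side is therefore at most $-(s-s_*)\log(1/\kappa)<0$. By (13), $\sum_u\operatorname{osc}(u)^s<\infty$.

Thus only $O(\varepsilon^{-s})$ words have oscillation greater than $\varepsilon$. Every nonempty codeword in Appendix C.3 extends such a word by one earlier symbol. Hence $\mathcal N(\varepsilon,Q)=O(\varepsilon^{-s})$ for every $s>s_*$. ∎

### D.3 Proof of Corollary 7

Write $L=L_\varepsilon$. Given the earlier history $q$, the probability of the last $L$ symbols $u$ is $b_{\theta_0}(q)M_u(\theta)\mathbf 1$ times policy factors that do not depend on $\theta$. The density of the shifted law with respect to $\mu$ therefore lies between $e^{-KL\|\theta-\theta_0\|}$ and $e^{KL\|\theta-\theta_0\|}$. By Lemma 9, the shifted optimal decision differs from $f_\theta$ by at most $K\kappa^L=o(\varepsilon)$.

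The window code is accurate at every history, so it gives the upper bound. For the converse, restrict to a subcube containing $\theta_0$ with side $\min(\delta_\varepsilon,1/L)$. Both its side and its relative volume are $\varepsilon^{o(1)}$, and on it the density is bounded below by a positive constant. The given decoders therefore estimate $f$ on this subcube with mean squared error at most $\varepsilon^{2-o(1)}$ under $\mu$. Lemma 16 and the argument of Appendix C.2 apply. ∎

### D.4 Proof of Theorem 8

We may assume $h>0$. There are finitely many deterministic $L$-step policy trees. The value of a tree $\pi$, before the price, is $b_\theta(w)g_\pi(\theta)$, where $g_\pi$ is polynomial.

Suppose $\pi$ starts with $a_1$ and $\pi'$ starts with $a\ne a_1$. When all transitions have rank one, $g_\pi-g_{\pi'}$ equals $U(\cdot,a_1)-U(\cdot,a)$ plus a constant vector. It is therefore an admissible target for Theorem 4. Let $k_0$ be the number of these pairs of trees.

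*Localizing the advantage.* For fixed $w$, the difference between any two tree values is analytic in $\theta$. It vanishes either identically or on a Lebesgue-null set. By Fubini's theorem, for almost every $\theta_0\in Q$, the ranking of the trees is constant near $\theta_0$ for $\mu$-almost every $w$. Fix such a $\theta_0$ at which every $P_a$ is invertible, and put $p=\mu\{t_{\theta_0}\in\operatorname{int}J\}$.

Up to a null set, this event is covered by countably many closed sets $\mathcal E_j$ with the following property. There are a cube $Q_j\subset Q$ containing $\theta_0$ and one of the $k_0$ pairs of trees such that
$$t_\theta(w)=b_\theta(w)\big(g_\pi(\theta)-g_{\pi'}(\theta)\big)\in J\qquad\text{on }Q_j\times\mathcal E_j.$$
Given a small $\eta>0$, choose finitely many of these sets, say $k_1$, whose union has measure at least $p-\eta$.

*Estimating the advantage.* Given $(\theta,C)$, let $\chi(c)$ be the probability of choosing $a_1$ at price $c$. Define
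$$\widehat t(\theta,C)=\min J+\int_J\chi(c)\,dc.$$
For $t=t_\theta(w)\in J$, put $v(c)=|\chi(c)-\mathbf 1\{c<t\}|$. Then $0\le v\le1$ and $\int_Jv\ge|t-\widehat t|$. Even with optimal later actions, the regret at price $c$ is at least $v(c)|t-c|$. For a given value of $\int v$, the integral of this bound is smallest when $v$ is the indicator of an interval centered at $t$. Hence
$$\int_Jv(c)|t-c|\,dc\ge\tfrac14\Big(\int_Jv\Big)^2\ge\tfrac14(t-\widehat t)^2.$$
It follows that $\mathbb E[\mathbf 1_{\mathcal E_j}\|t-\widehat t\|_{Q_j}^2]=O(\varepsilon^2)$ for each selected $j$.

*Counting information.* Apply Lemma 16 to each selected set, with $n$ as in (12). Only $k_0$ different sets $G$ are needed. The union of the lists has at most $k_1e^{\eta n}$ words and contains $W[n]$ with probability at least $p-(k_0+1)\eta-o(1)$.

By the Shannon–McMillan theorem, deleting the words of $\mu$-probability greater than $e^{-(h-\eta)n}$ changes this probability by $o(1)$. If $C$ and $W$ were independent with the same marginals, the remaining list would contain $W[n]$ with probability at most $k_1e^{-(h-2\eta)n}$. Data processing for relative entropy, applied to this membership event, gives
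$$I(C;W)\ge\big(p-(k_0+1)\eta-o(1)\big)\big((h-2\eta)n-\log k_1\big)-\log2.$$
Divide by $\log(1/\varepsilon)$, let $\varepsilon\to0$, and then let $\eta\to0$. This proves (5). ∎

### D.5 The two-state example

Let the hidden bit flip with probability $p\in(0,1/2)$, let the sensor be correct with probability $\gamma\in(1/2,1)$, and let $\mu$ be the stationary observation law. The scalar Jacobian is
$$A(w)=\frac{\det M_{w_0}}{\big(b(Tw)M_{w_0}\mathbf 1\big)^2},\qquad\det M_{w_0}=(1-2p)\gamma(1-\gamma).$$
The quantity squared in the denominator is the conditional probability of the last observation, so its expected logarithm is $-h$. Conditioning on the hidden state can only reduce entropy. Therefore
$$\lambda=-\log\big[(1-2p)\gamma(1-\gamma)\big]-2h,\qquad h\ge-\gamma\log\gamma-(1-\gamma)\log(1-\gamma).$$
For $p=0.01$ and $\gamma=0.55$, these give $h>0.6881$ and $\lambda<0.0404$, so $h/\lambda>17$. Minimizing $\lambda$ over a cube containing this model can only increase the ratio. As $p\to0$ and $\gamma\to1/2$, we have $h\to\log2$ and $\lambda\to0$, so the ratio is unbounded.
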